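\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}
\begin{center}\fbox{\parbox{0.94\textwidth}{\textbf{Algorithm \thealgo. #2}\par\smallskip #3}}\end{center}}

\title{A variable dimension sketching strategy for nonlinear least-squares\\ with complexity independent of the number of variables}
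\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random subspace methods use few directional derivatives per iteration, but the known bounds on their total number grow with the number $n$ of variables, unless the curvature is concentrated in few directions. We present a sketching strategy whose total cost from a Gaussian starting point does not depend on $n$. Second derivatives need only be bounded in the Frobenius norm, by a constant $H$. The iterate is treated as the center of a Gaussian distribution, and the variance injected by each sketched step is subtracted from the variance of that distribution. For a start with covariance $\rho^2I$ and expected optimality gap $\Delta$, a $\tau$-stationary point is found with $\cO(H^2\Delta^2\tau^{-4}+\Delta^2\rho^{-2}\tau^{-2})$ directional derivatives, and in high dimension no algorithm does better. For regular underdetermined systems of $m$ equations, a Gauss-Newton variant with adaptive sketch size has the iteration bound of the unsketched damped method. It converges R-quadratically, with sketches whose mean size is eventually at most $3m+1$. Both the usual subspace update and a deterministic start are shown to force a cost of order at least $\sqrt n$.
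\end{abstract}

\section{Introduction}
This paper concerns the cost of solving the nonlinear least-squares problem
\begin{equation}\label{merit}
\min_{x\in\R^n} f(x)=\frac12\|F(x)\|^2,\qquad F\colon\R^n\to\R^m,
\end{equation}
by random subspace methods when $n$ is very large. Let $J$ be the Jacobian of $F$. At iteration $k$, such a method draws a sketching matrix $M_k\in\R^{\ell_k\times n}$, forms $JM_k^T$ and takes a step $s_k=M_k^T\widehat s_k$. This requires $\ell_k$ directional derivatives and no product with $J^T$. We measure the cost of a run by $\sum_k\ell_k$. In these units one full Jacobian costs $n$.

Sketching is a standard tool of numerical linear algebra \cite{MT}. Cartis, Fowkes and Shao \cite{CFS} analyzed it for nonconvex optimization and for problem \eqref{merit}. Bellavia, Malaspina and Morini \cite{BMM} proposed a Levenberg-Marquardt method in which $\ell_k$ varies according to how well $s_k$ minimizes the full Gauss-Newton model. They proved an $\cO(\tau^{-2})$ iteration bound for reaching $\|\nabla f\|\le\tau$, and fast local decrease at the iterations where $M_k$ embeds $J^T$. Other adaptive or sketched second-order methods appear in \cite{CST,HL,WJC}.

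Our starting point is a question raised in \cite{BMM}: when is the saving per iteration not offset by a larger number of iterations? The iteration bound in \cite{BMM} is proportional to a bound on $\|M_k\|^2$, which is at least of order $n/\ell_k$ for the usual ensembles. The radius of fast local convergence shrinks by the same factor. First-order methods with random directions likewise have a total cost proportional to $n$ \cite{KBDT,NS}. The reason is that a sketched step consists of the desired step plus a noise term that is about $\sqrt{n/\ell_k}$ times longer. On average, this noise changes $F$ by a multiple of its Laplacian. Accordingly, the results we know that avoid the factor $n$ assume either that $f$ varies only along a low-dimensional subspace \cite{CMO}, or that the trace or nuclear norm of the Hessian is bounded \cite{MeZO,PTJ,Yue}.

We show that the Laplacian can be cancelled exactly, without being bounded or estimated. Suppose that the starting point has law $\cN(\bar x,\rho^2I)$, as is customary for overparametrized models. We regard the state of the method as a distribution $\cN(x_k,t_kI)$ and subtract from $t_k$ the variance of the noise in $s_k$. The remaining error is controlled by a bound $H$ on the \emph{Frobenius} norm of the second derivatives. This is a much weaker requirement. For example, $n^{-1/2}\sum_i\sin x_i$ has $H=1$ and a typical gradient of length about one, while the nuclear norm of its Hessian is typically of order $\sqrt n$. Our results are the following.
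\begin{itemize}
\item Let $H$ refer to $f$, and let $\Delta$ be the expected initial optimality gap. With no condition on the rank or the residual, a $\tau$-stationary point is found at cost
\begin{equation}\label{bound1}
\cO\left(\frac{H^2\Delta^2}{\tau^4}+\frac{\Delta^2}{\tau^2\rho_*^2}\right),\qquad \rho_*^2=\rho^2+\frac{\Delta}{H\sqrt n}.
\end{equation}
For $\rho>0$ this is bounded independently of $n$. It is optimal among all randomized algorithms, for every $\rho\ge0$, when $n\ge(H\Delta/\tau^2)^2$.
\item Let $H$ refer to $F$. Let $J$ be $L$-Lipschitz with $m$-th singular value at least $\sigma$, and let the expected initial residual be at most $\sigma d$. A sketched Gauss-Newton method reaches $\|F\|\le\epsilon$ in $K=\cO(1+Ld/\sigma+\log\log(\sigma d/\epsilon))$ iterations, as the damped method with the full Jacobian does \cite{PT}. Its cost is
\begin{equation}\label{bound2}
\cO\left(\frac{d^2}{\rho^2}+\frac{d^2H^2}{\sigma^2}+mK\right)
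\end{equation}
instead of $nK$. The first two terms cannot be improved.
\item Both ingredients are needed. On problems whose constants are of order one, a cost of order $\sqrt n$ is unavoidable for every algorithm if $\rho=0$. The same holds from a Gaussian start for every method with the usual subspace update, including that of \cite{BMM}.
\end{itemize}
The results have some limits. The sketches are Gaussian, the schedules use the constants of the problem, and we count derivative evaluations rather than arithmetic operations. We do not prove that the term $mK$ is optimal. Numerical constants are not optimized and no experiments are reported.

Several ideas come from earlier work. Gaussian smoothing is classical in derivative-free optimization \cite{NS}. Gaussian homotopy methods also decrease the smoothing parameter along the iterations \cite{IWIT}, with bounds that depend on $n$. Following the heat semigroup along a controlled Brownian motion is a known device in stochastic analysis \cite{Lehec}. Spending a fixed squared norm in small increments appears in \cite{Subag}, and preserving a Gaussian measure to obtain robustness in the dimension is the principle of the samplers in \cite{pCN}. Exact distributions of Gaussian sketched least-squares solutions are studied in \cite{AAR,BP}. To our knowledge, matching the decrease of the smoothing variance to the noise of the sketch is new, as are the bounds \eqref{bound1} and \eqref{bound2}.

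Section \ref{sec2} presents the general scheme and the estimate on which the analysis rests. Section \ref{sec3} proves \eqref{bound1}. Section \ref{sec4} gives the rule for choosing $\ell_k$, and Section \ref{sec5} analyzes the resulting Gauss-Newton method. Section \ref{sec6} contains the lower bounds. Two proofs are given in the appendix.

\section{A sketching scheme with a variance budget}\label{sec2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_m(\cdot)$ for the $m$-th largest singular value.

\begin{assumption}\label{smooth}
The Jacobian $J$ of $F\colon\R^n\to\R^m$ satisfies $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y$, and
\[
\sum_{i=1}^m\|\nabla^2F_i(x)\|_F^2\le H^2\qquad\text{for almost every }x.
\]
\end{assumption}

The second condition implies $\|J(x)-J(y)\|_F\le H\|x-y\|$, so we always take $0<L\le H$. For $t\ge0$ and a function $G$ of polynomial growth, let
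\[
S_tG(x)=\E\,G(x+\sqrt t\,\xi),\qquad \xi\sim\cN(0,I_n).
\]
Then $S_sS_t=S_{s+t}$. Assumption \ref{smooth} imposes no low-dimensional structure. Indeed, let $G$ be any Lipschitz map with $\|DG\|_F\le\beta$. Gaussian integration by parts and Bessel's inequality show that $S_tG$ satisfies the assumption with $H=\beta/\sqrt t$.

\begin{lemma}\label{smoothing}
Let Assumption \ref{smooth} hold, and let $x\in\R^n$, $s,t\ge0$ and $\xi\sim\cN(0,I_n)$.
\begin{enumerate}
\item[(i)] $S_tF$ has Jacobian $S_tJ$ and satisfies Assumption \ref{smooth} with the same constants. Moreover, $\|S_{t+s}F(x)-S_tF(x)\|\le s\sqrt nH/2$.
\item[(ii)] $W=\|J(x+\sqrt t\xi)-S_tJ(x)\|_F$ satisfies $\E W^2\le tH^2$ and $\E W^4\le5t^2H^4$.
\item[(iii)] $\E\|F(x+\sqrt t\xi)-S_tF(x)-\sqrt t\,S_tJ(x)\xi\|^2\le t^2H^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The scheme uses a deterministic decreasing sequence $t_0>t_1>\dots\ge0$, which we call the variance budget. We draw $x_0\sim\cN(\bar x,(\rho^2-t_0)I)$, so that the first evaluation point $z_0$ below has the starting law $\cN(\bar x,\rho^2I)$.

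\algo{general}{General scheme: $k$-th iteration}{
Given $x_k\in\R^n$ and $t_k>t_{k+1}\ge0$, let $\alpha_k=\sqrt{t_k-t_{k+1}}$.
\begin{description}
\item[Step 1.] Draw $\xi_k\sim\cN(0,I_n)$. Set $z_k=x_k+\sqrt{t_k}\,\xi_k$ and write $J_k=J(z_k)$.
\item[Step 2.] Draw independent vectors $g_1,g_2,\ldots\sim\cN(0,I_n)$ and compute $J_kg_1,J_kg_2,\ldots$ Stop after $\ell_k$ of them and set $M_k^T=(g_1,\dots,g_{\ell_k})$. Choose $\widehat s_k\in\R^{\ell_k}$ with $\|\widehat s_k\|=\alpha_k$.
\item[Step 3.] Set $s_k=M_k^T\widehat s_k$ and $x_{k+1}=x_k+s_k$.
\end{description}}

The choices of $\ell_k$ and $\widehat s_k$ may depend measurably on the past, on $\xi_k$ and on the products $J_kg_i$. They may not depend on the $g_i$ in any other way. We require $\ell_k<\infty$ almost surely.

Let $\cF_k$ be the $\sigma$-algebra generated by all random variables introduced before iteration $k$. We write $\E_k=\E[\,\cdot\mid\cF_k]$ and $|Y|_p=(\E_k\|Y\|^p)^{1/p}$. Let $P_k$ be the orthogonal projector onto $\range(J_k^T)$, and let $u_k=P_ks_k$ be the part of the step that the Gauss-Newton model sees. Finally, let $\cG_k$ be generated by $\cF_k$, $\xi_k$ and $(P_kg_i)_{i\ge1}$. The rest of the step is pure noise.

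\begin{lemma}\label{law}
The vector $u_k$ is $\cG_k$-measurable, and there is $\zeta_k\sim\cN(0,I_n)$, independent of $\cG_k$, such that
\begin{equation}\label{split}
s_k=u_k+\alpha_k(I-P_k)\zeta_k=\alpha_k\zeta_k+v_k,\qquad v_k=u_k-\alpha_kP_k\zeta_k.
\end{equation}
\end{lemma}
\begin{proof}
Since $J_kg_i=J_kP_kg_i$, the quantities $\ell_k$, $\widehat s_k$ and $u_k=\sum_i(\widehat s_k)_iP_kg_i$ are $\cG_k$-measurable. Given $\cG_k$, the vectors $(I-P_k)g_i$ are independent with law $\cN(0,I-P_k)$. Hence $(I-P_k)s_k$ has conditional law $\cN(0,\alpha_k^2(I-P_k))$. Take an auxiliary independent vector $g_0\sim\cN(0,I_n)$, which we include in $\cF_{k+1}$, and set $\zeta_k=\alpha_k^{-1}(I-P_k)s_k+P_kg_0$.
\end{proof}

The step $s_k$ has length about $\alpha_k\sqrt n$. The next lemma shows that the linear model nevertheless predicts the change of the smoothed residual with an error free of $n$.

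\begin{lemma}\label{onestep}
Let Assumption \ref{smooth} hold. Let $\delta_k>0$ be a number such that $m\alpha_k^2\le\delta_k^2$ and $\E[\|u_k\|^4\mid\cF_k,\xi_k]\le\delta_k^4$. Then
\[
w_k=S_{t_{k+1}}F(x_{k+1})-S_{t_k}F(x_k)-J_ks_k
\]
satisfies
\begin{equation}\label{key}
|w_k|_2\le3L\delta_k^2+6H\sqrt{t_k}\,\delta_k.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$, except in $J_k$. Let $G=S_{t_{k+1}}F$. By the definition of $\alpha$,
\begin{equation}\label{cancel}
S_{\alpha^2}G=S_tF.
\end{equation}
Let $\bar J=S_tJ(x)$ and let $J'$ be the Jacobian of $G$ at $x+\alpha\zeta$. By \eqref{split}, $w=T_1+T_2+T_3+T_4$ with
\begin{align*}
T_1&=G(x+\alpha\zeta+v)-G(x+\alpha\zeta)-J'v, & T_3&=(J'-\bar J)v,\\
T_2&=G(x+\alpha\zeta)-S_tF(x)-\alpha\bar J\zeta, & T_4&=(\bar J-J_k)s.
\end{align*}
Note that $\alpha\le\min\{\sqrt t,\delta\}$. Since $P$ has rank at most $m$, we have $\E_k\|P\zeta\|^4\le3m^2$. Thus $|v|_4\le(1+3^{1/4})\delta\le7\delta/3$, and
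\[
|T_1|_2\le\tfrac L2|v|_4^2\le3L\delta^2 .
\]
In view of \eqref{cancel}, Lemma \ref{smoothing} applied to $G$ with variance $\alpha^2$ gives
\[
|T_2|_2\le\alpha^2H\le H\sqrt t\,\delta,\qquad
|T_3|_2\le5^{1/4}\alpha H\,|v|_4\le\tfrac72H\sqrt t\,\delta,
\]
where the second bound uses the Cauchy--Schwarz inequality. Finally, $\zeta$ is centered and independent of $(J_k,u)$. So Lemma \ref{smoothing}(ii) and the hypothesis on $u$ yield
\[
|T_4|_2^2=\E_k\|(\bar J-J_k)u\|^2+\alpha^2\E_k\|(\bar J-J_k)(I-P)\|_F^2\le tH^2(\delta^2+\alpha^2)\le2tH^2\delta^2.
\]
Adding the four bounds proves \eqref{key}.
\end{proof}

\section{Complexity analysis}\label{sec3}
We first bound the cost of finding an approximate stationary point. No condition on the rank of $J$ or on the optimal residual is made.

\begin{assumption}\label{assf}
The function $f$ satisfies Assumption \ref{smooth}, with $f$ in place of $F$ and $m=1$. It is bounded below by $f_*$, and $\E f(X)-f_*\le\Delta$ for $X\sim\cN(\bar x,\rho^2I)$, where $\rho\ge0$.
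\end{assumption}

We apply Algorithm \ref{general} to $f$, so that $J_k=\nabla f(z_k)^T$ in this section. The sizes $\ell_k$ are prescribed, and
\begin{equation}\label{cauchy}
\widehat s_k=-\alpha_k\frac{M_k\nabla f(z_k)}{\|M_k\nabla f(z_k)\|}.
\end{equation}
If the denominator vanishes, we take a fixed vector of norm $\alpha_k$. The direction \eqref{cauchy} is the limit of the sketched Levenberg-Marquardt direction for large regularization. Each entry of $M_k\nabla f(z_k)$ costs one directional derivative of $F$.

\begin{theorem}\label{thm1}
Let Assumption \ref{assf} hold, let $0<\tau^2\le H\Delta$, and let $\rho_*$ be as in \eqref{bound1}. Set
\[
t_0=\min\Big\{\rho_*^2,\Big(\frac{\tau}{48H}\Big)^2\Big\},\qquad N=\Big\lceil\frac{81\Delta^2}{\tau^2t_0}\Big\rceil .
\]
Let $\ell_0,\dots,\ell_{K-1}$ be positive integers with sum $N$ and $\ell_k\le\Delta/(4Lt_0)$. Run Algorithm \ref{general} with \eqref{cauchy} and $t_{k+1}=t_k-t_0\ell_k/N$, from $x_0\sim\cN(\bar x,(\rho_*^2-t_0)I)$. Return $\widehat x=z_k$, where $k$ is drawn independently with probability $\ell_k/N$. Then
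\[
\E\|\nabla f(\widehat x)\|\le\tau .
\]
\end{theorem}
\begin{proof}
Let $h_k=\alpha_k\sqrt{\ell_k}=\ell_k\sqrt{t_0/N}$, so that $\sum_kh_k=\sqrt{Nt_0}$. If $\nabla f(z_k)=0$, then $u_k=0$. Otherwise, let $e=\nabla f(z_k)/\|\nabla f(z_k)\|$ and $\chi=\|M_ke\|$. Then
\[
u_k=-\alpha_k\chi e,\qquad J_ks_k=-\alpha_k\chi\|\nabla f(z_k)\|.
\]
Given $\cF_k$ and $\xi_k$, the variable $\chi^2$ is chi-squared with $\ell_k$ degrees of freedom. Hence $\E\chi^4\le3\ell_k^2$, and H\"older's inequality gives $\E\chi\ge(\E\chi^2)^{3/2}(\E\chi^4)^{-1/2}\ge\sqrt{\ell_k}/2$. Lemma \ref{onestep} applies with $\delta_k=3^{1/4}h_k$ and yields
\[
\tfrac12h_k\,\E\|\nabla f(z_k)\|\le\E S_{t_k}f(x_k)-\E S_{t_{k+1}}f(x_{k+1})+6Lh_k^2+8H\sqrt{t_0}\,h_k .
\]
By Lemma \ref{smoothing}(i),
\[
\E S_{t_0}f(x_0)=S_{\rho_*^2}f(\bar x)\le S_{\rho^2}f(\bar x)+\Delta/2\le f_*+3\Delta/2.
\]
Also $t_K=0$ and $f(x_K)\ge f_*$. Summing over $k$ and dividing by $\sqrt{Nt_0}/2$, we obtain
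\[
\E\|\nabla f(\widehat x)\|\le\frac{3\Delta}{\sqrt{Nt_0}}+\frac{12Lt_0\max_k\ell_k}{\sqrt{Nt_0}}+16H\sqrt{t_0}.
\]
Since $\sqrt{Nt_0}\ge9\Delta/\tau$, each term is at most $\tau/3$.
\end{proof}

The cost $N$ is of the order \eqref{bound1}. Admissible sizes exist, because $\Delta/(4Lt_0)\ge576H\Delta/\tau^2\ge1$. The largest admissible size gives $K=\cO(1+L\Delta/\tau^2)$, which is the iteration bound of gradient descent with full gradients.

\section{Choosing the size $\ell_k$}\label{sec4}
We now return to the residual $F$ and use the Gauss-Newton model. The rule of \cite{BMM} enlarges the sketch when $s_k$ is a poor minimizer of the full model. For a Gaussian sketch and a Jacobian of rank $m$, the unregularized reduced step minimizes the full model as soon as $\ell_k\ge m$. What a larger sketch improves is the norm of $\widehat s_k$, which by Lemma \ref{law} is the noise level. We therefore add rows until the full model can be minimized \emph{within the variance budget}. This test does not need the full gradient.

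Let $\sigma>0$ and step bounds $\delta_k>0$ be given, and let $\Pi_k$ be the projection onto the ball $\{b\in\R^m:\|b\|\le\sigma\delta_k\}$.

\algo{size}{Step 2 of Algorithm \ref{general} with adaptive size}{
\begin{description}
\item[Step 2a.] Set $\widehat F_k=\frac12\big(F(x_k+\sqrt{t_k}\xi_k)+F(x_k-\sqrt{t_k}\xi_k)\big)$ and $b_k=\Pi_k(\widehat F_k)$.
\item[Step 2b.] Draw $m+1$ rows of $M_k$. Append rows one at a time until the system
\begin{equation}\label{reduced}
J_kM_k^T\widehat s=-b_k
\end{equation}
has a solution of norm at most $\alpha_k$. Let $\ell_k$ be the final number of rows.
\item[Step 2c.] Add to the minimum norm solution of \eqref{reduced} a vector of $\ker(J_kM_k^T)$ so that the sum $\widehat s_k$ has norm $\alpha_k$.
\end{description}}

The kernel in Step 2c is nontrivial because $\ell_k>m$. The kernel vector is selected by a fixed measurable rule from $J_kM_k^T$, $b_k$ and $\alpha_k$. We call SGN (Sketched Gauss-Newton) the combination of Algorithms \ref{general} and \ref{size}.

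\begin{lemma}\label{sizelemma}
Suppose that $J_k$ has rank $m$ or that $b_k=0$. Then Algorithm \ref{size} terminates almost surely, $u_k=-J_k^+b_k$, and
\[
\E[\ell_k\mid\cF_k,\xi_k]\le m+1+\|u_k\|^2/\alpha_k^2 .
\]
\end{lemma}
\begin{proof}
If $b_k=0$, then $\ell_k=m+1$ and $u_k=0$. Otherwise, \eqref{reduced} is equivalent to $P_kM_k^T\widehat s=u$ with $u=-J_k^+b_k\ne0$. Choose an orthonormal basis of $\range(J_k^T)$ whose first vector is $u/\|u\|$. With $\ell$ rows, the system reads
\[
y_1^T\widehat s=\|u\|,\qquad y_2^T\widehat s=\dots=y_m^T\widehat s=0,
\]
where $y_1,\dots,y_m$ are independent standard Gaussian vectors in $\R^\ell$. The least norm of a solution is $\|u\|$ divided by the distance from $y_1$ to the span of $y_2,\dots,y_m$. The square of this distance has law $\chi^2_{\ell-m+1}$.

Let $\kappa=\|u\|^2/\alpha_k^2$. For $\ell\ge m+1$ we get $\Prob(\ell_k>\ell\mid\cF_k,\xi_k)\le\Prob(\chi^2_{\ell-m+1}<\kappa)$. Hence
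\[
\E[\ell_k\mid\cF_k,\xi_k]\le m+1+\sum_{j\ge2}\Prob(\chi_j^2<\kappa)\le m+1+2\sum_{i\ge1}\Prob(\chi^2_{2i}<\kappa).
\]
The $i$-th arrival time of a Poisson process of rate $1/2$ has law $\chi^2_{2i}$, so the last sum equals $\kappa/2$.
\end{proof}

\section{Convergence analysis of the Sketched Gauss-Newton algorithm}\label{sec5}
We make the usual regularity assumption for underdetermined systems, around a random starting point. The initial residual need not be small.

\begin{assumption}\label{regular}
There are $\rho,\sigma,d>0$ and $\pi\in[0,1)$ such that $X\sim\cN(\bar x,\rho^2I)$ satisfies $\E\|F(X)\|\le\sigma d$ and
\[
\Prob\big(\sigma_m(J(y))\ge\sigma\ \text{ for all $y$ with }\|y-X\|\le100d\big)\ge1-\pi .
\]
\end{assumption}

Fix a tolerance $\epsilon>0$. Let $c=1/500$ and
\[
\delta=\min\Big\{d,\frac{c\sigma}{L}\Big\},\quad
K_1=\Big\lceil\frac{40d}{\delta}\Big\rceil,\quad
\bar t=\min\Big\{\rho^2,\frac{c^2\sigma^2}{H^2}\Big\},\quad
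q=\max\Big\{m,\frac{(K_1+1)\delta^2}{\bar t}\Big\}.
\]
Let $\gamma_j=2^{1-j-2^j}$, so that
\begin{equation}\label{gamma}
\gamma_0=1,\qquad\gamma_{j+1}=2^{j-2}\gamma_j^2\le\gamma_j/4 .
\end{equation}
Let $K_2$ be the least $j\ge1$ with $\sigma\delta\gamma_j\le\epsilon$, and let $K=K_1+K_2$. The schedule has a damped phase and a local phase:
\begin{equation}\label{schedule}
\begin{aligned}
\delta_k&=\delta, & t_k&=(K_1+1-k)\,\delta^2/q, && 0\le k<K_1,\\
\delta_k&=\delta\gamma_j, & t_k&=\delta_k^2/\max\{m,2^{-j}q\}, && k=K_1+j,\quad0\le j<K_2,
\end{aligned}
\end{equation}
and $t_K=0$. By Lemma \ref{sizelemma}, the mean sketch size is $\cO(q)$ in the damped phase. The bound then halves at each iteration until it is $\cO(m)$.

\begin{theorem}\label{thm2}
Let Assumptions \ref{smooth} and \ref{regular} hold. Run SGN with the schedule \eqref{schedule} from $x_0\sim\cN(\bar x,(\rho^2-t_0)I)$. Then
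\[
K\le41\max\{1,500Ld/\sigma\}+\lceil\log_2\log_2(4+\sigma d/\epsilon)\rceil .
\]
With probability at least $3/4-K\pi$, all $K$ iterations terminate and
\[
\|F(x_K)\|\le\epsilon,\qquad\sum_{k<K}\ell_k\le C\left(\frac{d^2}{\rho^2}+\frac{d^2H^2}{\sigma^2}+mK\right),
\]
where $C$ is an absolute constant. The run uses $2K$ evaluations of $F$.
\end{theorem}
\begin{proof}
The bound on $K$ follows from $K_1\delta\le41d$ and from $\gamma_j\le2^{-2^j}$ for $j\ge1$. The definitions also give
\begin{equation}\label{facts}
t_0\le\bar t,\qquad mt_0\le(K_1+1)\delta^2\le42d^2,\qquad m\alpha_k^2\le\delta_k^2,\qquad\sum_{k<K}\delta_k\le43d.
\end{equation}
In the damped phase $\alpha_k^2=\delta^2/q$. In the local phase $t_{k+1}\le t_k/8$ by \eqref{gamma}, so $\alpha_k^2\ge t_k/2$.

Call iteration $k$ \emph{regular} if $\sigma_m(J_k)\ge\sigma$. We analyze the modified algorithm that sets $b_k=0$ at the other iterations. It coincides with SGN on the event that all its iterations are regular. By Lemma \ref{sizelemma}, it is well defined and always has $\|u_k\|\le\delta_k$.

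\emph{The basic recursion.} Let $r_k=S_{t_k}F(x_k)$ and $e_k=\|w_k\|+\|\widehat F_k-r_k\|$. Apply Lemma \ref{smoothing}(iii) to $\xi_k$ and to $-\xi_k$. The linear terms cancel, so $|\widehat F_k-r_k|_2\le Ht_k$. With Lemma \ref{onestep} this gives
\begin{equation}\label{err}
|e_k|_2\le3L\delta_k^2+6H\sqrt{t_k}\,\delta_k+Ht_k .
\end{equation}
At a regular iteration, $r_{k+1}=r_k-\Pi_k(\widehat F_k)+w_k$. Since $\Pi_k$ is nonexpansive,
\begin{equation}\label{rec}
\|r_{k+1}\|\le\max\{\|r_k\|-\sigma\delta_k,0\}+e_k .
\end{equation}

\emph{Regularity.} By \eqref{split},
\[
z_k=Y_k+\sum_{i<k}u_i-\sum_{i<k}\alpha_iP_i\zeta_i,\qquad Y_k=x_0+\sum_{i<k}\alpha_i\zeta_i+\sqrt{t_k}\,\xi_k .
\]
The terms of $Y_k$ are independent Gaussian vectors whose variances add up to $\rho^2$. Thus $Y_k\sim\cN(\bar x,\rho^2I)$ for every $k$. The sums $\sum_{i<k}\alpha_iP_i\zeta_i$ form a martingale with second moment at most $mt_0\le42d^2$. By Doob's inequality, they all have norm at most $57d$, except with probability $42/57^2<0.02$. In that case $\|z_k-Y_k\|\le100d$ for all $k$, by \eqref{facts}. By Assumption \ref{regular}, all iterations are regular except with probability at most $0.02+K\pi$.

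\emph{The damped phase.} We claim that $Ht_0\le7c\sigma\delta$. If $\delta=c\sigma/L$, then $Ht_0\le c^2\sigma^2/H\le c\sigma\delta$, because $L\le H$. If $\delta=d$, then $\sqrt{t_0}\le7\delta$ and $H\sqrt{t_0}\le c\sigma$ by \eqref{facts}. This proves the claim, and \eqref{err} gives
\[
|e_k|_2\le16c\sigma\delta=0.032\,\sigma\delta,\qquad k<K_1 .
\]
Let $\Sigma_j$ be the sum of the last $\min\{j,K_1\}$ terms of $e_0,\dots,e_{K_1-1}$. If $\Sigma_j>j\sigma\delta/2$ for some $j\ge1$, then $\Sigma_{2^i}>2^i\sigma\delta/4$ for the integer $i\ge0$ with $2^{i-1}<j\le2^i$. We apply Chebyshev's inequality to the corresponding sums of the martingale differences $e_k-\E_ke_k$. The probability of this event is then at most
\[
\sum_{i\ge0}\frac{2^i(0.032)^2}{4^i(0.25-0.032)^2}<0.05 .
\]
Also, $\E\|r_0\|\le\sigma d$ by Jensen's inequality, so $\|r_0\|\le20\sigma d$ except with probability $0.05$.

Suppose that none of the exceptional events so far occurs. If $\|r_k\|>\sigma\delta$ for all $k<K_1$, then \eqref{rec} gives $\|r_{K_1}\|\le20\sigma d-K_1\sigma\delta/2\le0$. Otherwise, let $K_1-j$ be the last index $k<K_1$ with $\|r_k\|\le\sigma\delta$. Then \eqref{rec} gives $\|r_{K_1}\|\le\Sigma_j-(j-1)\sigma\delta\le\sigma\delta/2$. In both cases $\|r_{K_1}\|\le\sigma\delta$.

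\emph{The local phase.} Let $k=K_1+j<K$. Then $\sqrt{t_k}\le\delta_k$ and $t_k\le2^j\gamma_j^2t_0$. Hence \eqref{err} and \eqref{gamma} give
\[
|e_k|_2\le3L\delta_k^2+7H\sqrt{t_k}\,\delta_k\le10c\,2^{j/2}\sigma\delta\gamma_j^2=40c\,2^{-j/2}\sigma\delta\gamma_{j+1}.
\]
Therefore $e_{K_1+j}\le\sigma\delta\gamma_{j+1}$ for all $j<K_2$, except with probability $2(40c)^2<0.02$. Induction with \eqref{rec} now gives $\|r_{K_1+j}\|\le\sigma\delta\gamma_j$ for $0\le j\le K_2$. Since $t_K=0$, we have $r_K=F(x_K)$, and so $\|F(x_K)\|\le\epsilon$.

\emph{The cost.} By Lemma \ref{sizelemma},
\[
\E\sum_{k<K}\ell_k\le(m+1)K+K_1q+2\sum_{j<K_2}\max\{m,2^{-j}q\}\le(3m+1)K+(K_1+4)q .
\]
Moreover, $(K_1+4)q\le(K_1+4)m+45\cdot42\,d^2/\bar t$. The cost exceeds ten times its mean with probability at most $0.1$. All the exceptional events together have probability at most $0.24+K\pi$.
\end{proof}

In the local analysis of \cite{BMM}, the guaranteed probability of fast decrease tends to zero geometrically with the number of iterations. Here a single event covers the whole sequence.

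\begin{corollary}\label{cor}
Let Assumptions \ref{smooth} and \ref{regular} hold, with $\sigma_m(J(x))\ge\sigma$ for all $x$. Run SGN with $K_2=\infty$. With probability at least $3/4$, the iterates converge to a zero $x^*$ of $F$ and $\|x_{K_1+j}-x^*\|=\cO(2^{-2^j})$ as $j\to\infty$. Moreover, $\E\ell_{K_1+j}\le3m+1$ whenever $2^j\ge q/m$.
\end{corollary}
\begin{proof}
All iterations are regular, and the proof of Theorem \ref{thm2} shows that $r_k\to0$ with probability at least $3/4$. By \eqref{split}, $\E\|s_k\|\le(1+\sqrt n)\delta_k$. Thus $\sum_j2^{2^j}\|s_{K_1+j}\|$ has finite mean. It follows that $x_k$ converges almost surely, at the stated rate, to some $x^*$. By Lemma \ref{smoothing}(i), $r_k\to F(x^*)$. The last claim follows from Lemma \ref{sizelemma} and $\alpha_k^2\ge t_k/2$.
\end{proof}

\subsection{An example from data fitting}
Consider a network with an even number $p$ of hidden units,
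\[
F_i(x)=\frac1{\sqrt p}\sum_{j=1}^p(-1)^j\varphi(a_i^Tx^{(j)})-y_i,\qquad x=(x^{(1)},\dots,x^{(p)}),\quad i=1,\dots,m,
\]
where $\|a_i\|=1$, $|y_i|\le1$ and $|\varphi|,|\varphi'|,|\varphi''|\le1$. Let $\bar x=0$ and $\rho=1$. Each $\nabla^2F_i$ is block diagonal, with $p$ blocks of rank at most one and norm at most $p^{-1/2}$. Its nuclear norm can therefore be of order $\sqrt p$, while Assumption \ref{smooth} holds with $H=\sqrt m$ and $L=\sqrt{m/p}$. Also, $\E\|F(X)\|^2\le2m$.

Suppose that the smallest eigenvalue $\lambda\le1$ of $\E J(X)J(X)^T$, which does not depend on $p$, is positive. The matrix $J(X)J(X)^T$ is an average of $p$ independent positive semidefinite matrices of norm at most $m$. By the matrix Chernoff inequality \cite{Tropp}, its smallest eigenvalue is at least $\lambda/2$ except with probability $\pi=me^{-p\lambda/(8m)}$. Let $\sigma=\sqrt\lambda/2$ and $d=\sqrt{8m/\lambda}$. If $p\ge2\cdot10^6m^2/\lambda^2$, then $100dL\le\sqrt{\lambda/2}-\sigma$, and Assumption \ref{regular} holds. Theorem \ref{thm2} then gives $K=\cO(\log\log(4+m/\epsilon))$ and a cost $\cO(m^2/\lambda^2+mK)$. Neither the width nor the input dimension appears in these bounds.

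\section{Lower bounds}\label{sec6}
A \emph{query} is a pair $(x,v)$, and its answer is the value of the function at $x$ together with its derivative along $v$. An algorithm knows $\bar x=0$, $\rho$ and all the constants in the assumptions. It may be randomized, and may choose its queries and its output $\widehat x$ in any measurable way.

\begin{lemma}\label{hard}
Let $\sigma,H,\Gamma>0$, $\rho\ge0$ and $X\sim\cN(0,\rho^2I_n)$. Set
\[
A=\frac{H\Gamma}{\sigma^2},\qquad\rho_\Gamma^2=\rho^2+\frac{\Gamma}{H\sqrt n},\qquad B=A^2+\frac{\Gamma^2}{\sigma^2\rho_\Gamma^2},
\]
and suppose that $A\ge10^4$ and $n\ge A^2$. There is a random function $g\colon\R^n\to\R$ with Lipschitz gradient such that, for every algorithm making $N\le10^{-6}B$ queries to $g$, the following hold together with probability at least $0.95$:
\begin{enumerate}
\item[(a)] $\|\nabla g\|\le6\sigma$ and $\|\nabla^2g\|_F\le H/2$ almost everywhere, and $\E_X|g(X)|\le\Gamma$;
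\item[(b)] $g(\widehat x)>-\Gamma$ and $\|\nabla g(\widehat x)\|>\sigma$.
\end{enumerate}
Moreover, for fixed $\sigma,H,\Gamma,\rho$ and $R>0$, the quantity $\Prob_X\big(\min_{\|y-X\|\le R}\|\nabla g(y)\|<\sigma\big)$ tends to zero in probability as $n\to\infty$.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\begin{theorem}\label{lower}
Consider an algorithm that makes at most $N$ queries, and let $L=H$.
\begin{enumerate}
\item[(i)] Let $H\Delta/\tau^2\ge3\cdot10^4$ and $n\ge(H\Delta/\tau^2)^2$. Suppose that $\Prob(\|\nabla f(\widehat x)\|\le\tau)\ge1/2$ for every problem \eqref{merit} that satisfies Assumption \ref{assf}. Then
\[
N\ge10^{-7}\left(\frac{H^2\Delta^2}{\tau^4}+\frac{\Delta^2}{\tau^2\rho_*^2}\right).
\]
\item[(ii)] Let $m=1$, $\pi>0$, $Hd/\sigma\ge3\cdot10^4$ and $\epsilon\le\sigma d/3$. Let $n$ be sufficiently large in terms of the other parameters. Suppose that $\Prob(|F(\widehat x)|\le\epsilon)\ge1/2$ for every $F$ that satisfies Assumptions \ref{smooth} and \ref{regular}. Then
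\[
N\ge10^{-7}\left(\frac{d^2}{\rho^2}+\frac{d^2H^2}{\sigma^2}\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{hard} with $\sigma=\tau$ and $\Gamma=\Delta/3$. Let $f=\Gamma+\Psi\circ g$, where
\[
\Psi(s)=\begin{cases}0,&s\le-3\Gamma,\\(s+3\Gamma)^2/(4\Gamma),&-3\Gamma\le s\le-\Gamma,\\s+2\Gamma,&s\ge-\Gamma.\end{cases}
\]
This $f$ has the form \eqref{merit}, with the continuously differentiable residual $F=\sqrt{2f}$. A query to $f$ or $F$ can be answered by one query to $g$.

We have $0\le\Psi'\le1$, and $\Psi'$ is $(2\Gamma)^{-1}$-Lipschitz. So (a) implies
\[
\|\nabla^2f\|_F\le H/2+18\sigma^2/\Gamma\le H,\qquad\E_Xf(X)-\Gamma\le\E_X|g(X)|+2\Gamma\le\Delta.
\]
Thus Assumption \ref{assf} holds with $f_*=\Gamma$, and the algorithm succeeds on the random problem with probability at least $0.95/2$. On the other hand, (b) implies $\|\nabla f(\widehat x)\|=\|\nabla g(\widehat x)\|>\tau$. Hence $N>10^{-6}B$, and the claim follows from $\rho_\Gamma\le\rho_*$.

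(ii) Take $\Gamma=\sigma d/3$, $R=100d$ and $F=g+2\Gamma$. For large $n$, property (a) and the last statement of Lemma \ref{hard} show that $F$ satisfies both assumptions with probability at least $0.9$. Property (b) implies $F(\widehat x)>\Gamma\ge\epsilon$. As before, $N>10^{-6}B$. It remains to note that $\rho_\Gamma\to\rho$ as $n\to\infty$.
\end{proof}

Theorem \ref{thm1} with tolerance $\tau/2$, together with Markov's inequality, matches part (i) up to an absolute constant. In particular, in this range of $n$ the optimal cost from a deterministic start is of order $\sqrt nH\Delta/\tau^2$.

Finally, a Gaussian start alone is not enough. The following result covers the methods of \cite{BMM,CFS}, with any oblivious matrix distribution and any rule for the sizes and the steps.

\begin{proposition}\label{usual}
Let $x_0\sim\cN(0,I_n)$, $m=1$ and
\[
F(x)=\sqrt{n+\|x\|^2}-\E\sqrt{n+\|x_0\|^2}+10 .
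\]
Assumptions \ref{smooth} and \ref{regular} hold for large $n$ with $L=H=\rho=1$, $\sigma=1/2$, $d=22$ and $\pi=e^{-\Omega(n)}$. Let $M_{k,\ell}\in\R^{\ell\times n}$, $k\ge0$, $\ell\ge1$, be a family of random matrices independent of $x_0$. With probability at least $0.85$, every sequence with $x_{k+1}\in x_k+\range(M_{k,\ell_k}^T)$ satisfies $F(x_k)\ge1$ as long as $\sum_{i<k}\ell_i\le\sqrt n$.
\end{proposition}
\begin{proof}
The eigenvalues of $\nabla^2F$ lie in $[0,n^{-1/2}]$, and $\|\nabla F(x)\|\ge1/2$ when $\|x\|^2\ge n/3$. Since $F$ is $1$-Lipschitz, $F(x_0)$ has mean $10$ and variance at most one. Together with the concentration of $\|x_0\|$, this proves the first claim.

Let $N=\lfloor\sqrt n\rfloor$ and condition on the matrices. There are at most $2^N$ sequences of sizes with sum at most $N$. Each determines a subspace $V$ of dimension at most $N$ that contains $x_k-x_0$. Let $P_V$ be the orthogonal projector onto $V$. By the Chernoff bound $\Prob(\chi_N^2>10N)\le(10e^{-9})^{N/2}$, all these subspaces satisfy $\|P_Vx_0\|^2\le10N$, except with probability $0.08$. Then $\|x_k\|^2\ge\|x_0\|^2-10N$, and
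\[
F(x_k)\ge F(x_0)-5N/\sqrt n\ge F(x_0)-5 .
\]
By Chebyshev's inequality, $\Prob(F(x_0)<6)\le1/16$.
\end{proof}

On the same problem, for fixed $\epsilon$ and large $n$, SGN reaches $|F|\le\epsilon$ at cost $\cO(\log\log(4+1/\epsilon))$ with probability at least $2/3$.

\appendix
\section{Appendix}
\subsection{Proof from Section \ref{sec2}}\label{appA}
We use the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}. Applied to each component, and extended by mollification, it states that
\begin{equation}\label{poincare}
\E\|G(\xi)-\E G(\xi)\|^2\le\E\|DG(\xi)\|_F^2
\end{equation}
for every locally Lipschitz map $G\colon\R^n\to\R^p$ such that $G$ and $DG$ have polynomial growth.

\begin{proof}[Proof of Lemma \ref{smoothing}]
(i) Derivatives commute with $S_t$, and Jensen's inequality preserves both bounds of Assumption \ref{smooth}. For $t>0$, the heat equation gives $\partial_tS_tF_i=\frac12\tr\nabla^2S_tF_i$. Since $|\tr Q|\le\sqrt n\|Q\|_F$ for every $n\times n$ matrix $Q$, we get $\|\partial_tS_tF\|\le\sqrt nH/2$.

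(ii) The first bound is \eqref{poincare} for $G(\xi)=J(x+\sqrt t\xi)$. As a function of $\xi$, $W$ is $\sqrt tH$-Lipschitz. So \eqref{poincare} for $W^2$ gives
\[
\E W^4\le(\E W^2)^2+4tH^2\E W^2\le5t^2H^4.
\]

(iii) The map $G(\xi)=F(x+\sqrt t\xi)-\sqrt t\,S_tJ(x)\xi$ has mean $S_tF(x)$, and $\|DG\|_F=\sqrt t\,W$. Now apply \eqref{poincare} and (ii).
\end{proof}

\subsection{Proof from Section \ref{sec6}}\label{appB}
\begin{proof}[Proof of Lemma \ref{hard}]
We use functions of the form
\[
g(x)=a^T\phi(x)+\psi(x),\qquad a\sim\cN(0,I_p),
\]
with $\phi$ and $\psi$ deterministic and $p\ge n$. Note that $10^8\le B\le A^2+A\sqrt n\le2n$. Hence $N'=2N+1$ satisfies $100N'\le B/3000$ and $N'\le n/2$.

We first recall a standard fact on adaptive linear information about a Gaussian vector; see, e.g., \cite{TWW}. Fix the internal randomness of the algorithm. Each query reveals two linear functionals of $a$, and we reveal $a^T\phi(\widehat x)$ as well. Orthonormalize these functionals as they arrive, and add further ones to reach exactly $N'$. Each new unit vector is determined by the earlier answers and is orthogonal to the earlier vectors. By induction, the answers are independent $\cN(0,1)$ variables. Thus the span $V$ of these vectors contains $\phi(\widehat x)$, and $Z=\|P_Va\|$ satisfies $Z^2\sim\chi^2_{N'}$. Given the answers, $(I-P_V)a$ is standard Gaussian on $V^\perp$. We have $|a^T\phi(\widehat x)|\le Z\|\phi(\widehat x)\|$, and Markov's inequality gives, with probability at least $0.99$,
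\begin{equation}\label{Z}
Z^2\le B/3000 .
\end{equation}
Since $n\ge10^8$, Chebyshev's inequality shows that each of the other chi-squared estimates below fails with probability less than $0.01$.

\emph{Case 1: $\rho_\Gamma\ge\sigma/H$.} Here $B\le2A^2$. Let $p=2n$, $\omega=H/(12\sigma)$ and
\[
g(x)=\frac{3\sigma}{\omega\sqrt n}\sum_{i=1}^n\big(a_i\cos\omega x_i+a_{n+i}\sin\omega x_i\big).
\]
Then $\|\phi(x)\|=36\Gamma/A$ for every $x$. If $\|a\|^2\le4n$, then $\|\nabla g\|\le6\sigma$ and $\|\nabla^2g\|_F\le6\sigma\omega=H/2$ everywhere. Also, $\E_a\E_X|g(X)|\le36\Gamma/A$, so $\E_X|g(X)|\le\Gamma$ with probability at least $0.99$. This proves (a).

By \eqref{Z}, $|g(\widehat x)|\le36\Gamma/\sqrt{1500}<\Gamma$. Next, $\nabla g(x)=3\sigma n^{-1/2}Q(x)a$, where $Q(x)\in\R^{n\times2n}$ has orthonormal rows. The subspace $\range(Q(\widehat x)^T)\cap V^\perp$ is determined by the answers and has dimension at least $n/2$. The projection of $a$ onto it has squared norm at least $n/4$, except with probability $0.01$. Then $\|\nabla g(\widehat x)\|\ge3\sigma/2$, which proves (b).

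Under the joint law of $a$ and $X$, $\|\nabla g(X)\|^2$ is distributed as $9\sigma^2\chi_n^2/n$. The Hessian of $g$ is diagonal, and its spectral norm is at most $6\sigma\omega n^{-1/2}\max_i|a_i|$, which tends to zero in probability. Hence the joint probability that $\|\nabla g\|<\sigma$ somewhere within distance $R$ of $X$ tends to zero. The last statement follows from Markov's inequality.

\emph{Case 2: $\rho_\Gamma<\sigma/H$.} Here $B\le2\Gamma^2/(\sigma\rho_\Gamma)^2$. Let $p=n$, $\kappa=H/(2\sqrt n)$ and
\[
g(x)=\frac{3\sigma}{\sqrt n}a^Tx+\eta(\|x\|),\qquad
\eta(r)=\int_0^r\min\big\{\sigma,\kappa\max\{s-2\rho\sqrt n,0\}\big\}\,ds .
\]
The eigenvalues of $\nabla^2g$ are $\eta''(r)$ and $\eta'(r)/r$, with $r=\|x\|$. They lie in $[0,\kappa]$, so $\|\nabla^2g\|_F\le H/2$. The event $0.7\sqrt n\le\|a\|\le5\sqrt n/3$ has probability at least $0.99$, and its probability tends to one as $n\to\infty$. On this event, $\sigma<\|\nabla g\|\le6\sigma$ everywhere, and
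\[
\E_X|g(X)|\le5\sigma\rho+\sigma\,\E\max\{\|X\|-2\rho\sqrt n,0\}\le6\sigma\rho\le6\Gamma/A\le\Gamma .
\]
Here we used that $\|X\|$ has mean at most $\rho\sqrt n$ and variance at most $\rho^2$. This proves (a), the second half of (b) and the last statement.

Finally, \eqref{Z} gives $Z\le\Gamma/(10\sigma\rho_\Gamma)$ and $\beta:=3\sigma Z/\sqrt n\le\sigma$. Therefore
\[
g(\widehat x)\ge\min_{r\ge0}\big(\eta(r)-\beta r\big)=-2\beta\rho\sqrt n-\frac{\beta^2}{2\kappa}
=-6\sigma\rho Z-\frac{9\sigma^2Z^2}{H\sqrt n}\ge-0.6\Gamma-0.09\Gamma,
\]
where we used $\rho\le\rho_\Gamma$ and $\rho_\Gamma^2\ge\Gamma/(H\sqrt n)$. In each case the exceptional probabilities add up to less than $0.05$.
\end{proof}

\end{document}
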